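# Three Regimes of Look-Ahead Precoding for Finite-Alphabet Channels with I.I.D. State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-dependent DMC with finite alphabets and i.i.d. states is considered, without feedback or input cost, where the transmitter sees the states $k$ symbols ahead. It is shown that the gap to the non-causal capacity behaves in exactly one of three ways: it is zero for every $k$, it is asymptotic to $\beta/k$ nats with $0<\beta\le 1$, or it equals $(\ln k+O(\ln\ln k))/(2k)$ nats. A single-letter criterion determines which case holds, and the transition matrix may have any pattern of zeros. In particular, a finite look-ahead attains the non-causal capacity only if causal knowledge already does. As an example, noise-free $M$-ary transmission with additive discrete interference is shown to lie in one of the first two regimes, for every constellation. The constant $\beta$ is not universal: over deterministic channels, it comes arbitrarily close to both $0$ and $1$.

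## I. Introduction

How well a transmitter can cancel interference depends on how early it learns the interference. Costa [1] proved that Gaussian interference known in advance costs nothing on the power-constrained AWGN channel. Erez, Shamai and Zamir [2] treated arbitrary interference. They also considered finite anticipation, for which they bounded the loss of block lattice strategies by the shaping loss of the lattice.

The underlying model is the state-dependent discrete memoryless channel (SD-DMC). Its capacity was found by Shannon [3] for causal knowledge of the states, and by Gel'fand and Pinsker [4] for non-causal knowledge.

Farmanbar and Khandani [5] studied the causal problem for an $M$-point constellation with discrete interference. Without noise, they obtained the rate $\ln M$ whenever the constellation is an arithmetic progression, and they gave a four-point constellation that falls short. With non-causal knowledge, every constellation achieves $\ln M$. One is led to ask how much look-ahead repairs the loss, for this channel and in general.

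Weissman and El Gamal [6] gave convergent multi-letter bounds on the capacity at each fixed look-ahead. Gorle, Ho and Weissman [7] recently solved one binary channel with one step of look-ahead, with and without feedback. Here we determine how fast the non-causal capacity is approached for every finite-alphabet SD-DMC with i.i.d. states, no feedback and no input cost. The gap is zero, asymptotic to a constant over $k$, or asymptotic to $(\ln k)/(2k)$. The middle regime requires zeros in the transition matrix, and it contains the example of [5].

Our achievability proof uses the exponential race of Li and El Gamal [8]; see also [9]. The closest analogue of our criterion is the distinction between singular and non-singular channels in channel synthesis, where a $\frac12\ln n$ redundancy also appears [10], [11]. In that problem the joint distribution is prescribed. Here the auxiliary variable is absent from the operational problem, and the converse must recover it from an arbitrary code. The converse converts states into outputs in a random order, as in area theorems [12], and collects a loss of $1/(2m)$ at step $m$, as in universal coding [13]. The constant of one nat also occurs in minimum entropy set cover [14].

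Section II gives the model and the classification. Section III reduces sliding look-ahead to block precoding, and Section IV constructs block precoders. Section V describes nearly optimal single-letter distributions, which Section VI uses to prove the converse. Section VII treats noise-free and noisy examples, and Section VIII concludes. All rates are in nats unless stated otherwise.

## II. The Channel Model

The alphabets $\mathcal X,\mathcal S,\mathcal Y$ are finite and the transition probabilities are $W(y|x,s)$. The states are i.i.d. with a strictly positive pmf $r$, independent of the message. With look-ahead $k$, the input $X_i$ is a function of the message and of $S_1,\ldots,S_{i+k}$. The receiver sees only the outputs. Let $C_k$ be the capacity under average error probability.

Shannon's theorem [3] gives $C_0=\max I(T;Y)$, where $T$ is a random *strategy* $\mathcal S\to\mathcal X$ independent of $S$. The non-causal capacity is [4]

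$$C=\max_{P_{U,X|S}}\,[I(U;Y)-I(U;S)]. \tag{1}$$

Call an auxiliary variable $U$ *flat* if, for each $u$, the function $s\mapsto P(u|s)$ takes only one nonzero value $a_u$. Equivalently, the conditional pmf of $S$ given $U=u$ is $r$ conditioned on some set $A_u$. Call the channel *flat* if a flat $U$ attains the maximum in (1).

**Theorem 1.** Exactly one of the following holds.

(i) $C_0=C$, and $C_k=C$ for every $k$.

(ii) $C_0<C$ and the channel is flat. Then

$$\frac{C-C_0}{k+1}\le C-C_k\le\frac1{k+1}\qquad(k\ge0),$$

and $k(C-C_k)$ converges to a constant $\beta\in[C-C_0,\,1]$.

(iii) The channel is not flat. Then

$$C-C_k=\frac{\ln k+O(\ln\ln k)}{2k}\qquad(k\to\infty),$$

where the implied constant depends on $W$ and $r$.

The cases are exclusive because an auxiliary independent of $S$ is flat. The proof is completed at the end of Section VI.

Flatness is a finite-dimensional condition. After absorbing the input randomization into $U$, a flat auxiliary is a family of weights $a_u\ge0$ on partial strategies $A_u\to\mathcal X$, with $\sum_{u:\,s\in A_u}a_u=1$ for every $s$. The objective in (1) is concave in these weights, and the channel is flat exactly when its maximum over them is $C$.

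## III. A Bound on the Capacity with Finite Look-Ahead

Define the loss of block precoding by

$$\ell(n)=nC-\max I(F;Y^n),$$

where $X^n=F(S^n)$ and the maximum is over random maps $F:\mathcal S^n\to\mathcal X^n$ independent of $S^n$. Thus $\ell(1)=C-C_0$.

**Theorem 2.** For all $k\ge0$ and $m\ge1$,

$$\frac{\ell(m)}{m+k}\le C-C_k\le\frac{\ell(k+1)}{k+1}. \tag{2}$$

*Proof.* The upper bound is Shannon's theorem applied to blocks of $k+1$ channel uses.

For the lower bound, pad a code to length $J(m+k)$. Let $B$ consist of the first $m$ positions of each of the $J$ periods, and let $A$ be its complement. Let $w$ be the message and put $\Omega=(w,Y_B)$. Since $S_A$ is independent of $w$,

$$I(w;Y_B)=I(w,S_A;Y_B)-I(\Omega;S_A).$$

Hence

$$I(w;Y_A,Y_B)\le I(w,S_A;Y_B)+[I(\Omega;Y_A)-I(\Omega;S_A)].$$

By the Csiszár sum identity [15], the bracket is at most $\sum_{i\in A}[I(U_i;Y_i)-I(U_i;S_i)]$. Here $U_i$ consists of $\Omega$, the earlier outputs in $A$ and the later states in $A$. Each $U_i-(X_i,S_i)-Y_i$ is a Markov chain, so the bracket is at most $JkC$.

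From within one block of $B$, the transmitter cannot see the next block. Therefore $w$, $S_A$, and the states and outputs of earlier blocks are jointly independent of the states of the current block, and they determine the map used on it. The chain rule gives $I(w,S_A;Y_B)\le J(mC-\ell(m))$. Fano's inequality finishes the proof. ∎

## IV. Block Precoding

**Theorem 3.** For every channel, $\ell(n)\le\frac12\ln n+O(1)$. For a flat channel, $\ell(n)\le1$ for all $n$.

*Proof.* Take $n$ independent copies of an optimal $(U,S,X,Y)$. In this proof, these letters denote the resulting vectors. Fix positive weights $\nu(u)$, and put $\rho(u,s)=P(u|s)/\nu(u)$.

Draw independent exponential variables $E_u$ with rates $\nu(u)$. Given $s$, the precoder selects the $u$ that minimizes $E_u/\rho(u,s)$ and draws $X$ from $P(x|u,s)$. The selected $U$ has pmf $P(\cdot|s)$. The minimum $G$ is exponential with mean one and is independent of $(U,S)$.

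Let $\varphi$ be the density of $Z=E_U=G\rho(U,S)$, and set

$$\Psi(y)=\sum_u P(u|y)\,\frac{\varphi(E_u)}{\nu(u)e^{-\nu(u)E_u}}.$$

For every fixed $y$, $\mathbb E\Psi(y)=1$. Apply the variational formula for relative entropy and keep only the selected term of $\Psi$. For the random map $F$ defined by this precoder, we obtain

$$I(F;Y)\ge\mathbb E\ln\Psi(Y)\ge\mathbb E\ln\frac{P(U|Y)}{\nu(U)}-h(Z)=nC+\mathbb E\ln\rho(U,S)-h(Z).$$

In the flat case, take $\nu(u)=\prod_i a_{u_i}$. Then $\rho(U,S)=1$ and $h(Z)=1$.

In general, take $\nu=P_U$. Since $h(Z)=h(\ln Z)+\mathbb E\ln\rho(U,S)+\mathbb E\ln G$ and $\mathbb E\ln G<0$, the loss is at most $h(\ln Z)$. The variance of $\ln Z$ is $O(n)$, so $h(\ln Z)\le\frac12\ln n+O(1)$. ∎

## V. Nearly Optimal Input Distributions

Say that $s$ *reaches* $y$ if $W(y|x,s)>0$ for some $x$. Delete the outputs that no state reaches. At each state, keep only one input from each set of inputs with the same output pmf. These changes affect neither the capacities nor flatness.

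In this section and the next, $c$ denotes a positive constant that may change from line to line. Both $c$ and the constants in $O(\cdot)$ depend only on $W$ and $r$.

### A. The Slack of a Distribution

For a nonnegative measure $\pi$ on pairs $(s,x)$, let $\pi_S$ and $\pi_Y$ be the induced measures on states and outputs.

**Lemma 1.** There are a strictly positive pmf $q$ on $\mathcal Y$ and a function $\lambda$ with $\sum_s r(s)\lambda(s)=C$ such that

$$\sigma(\pi):=\sum_s\pi_S(s)\Big[\ln\frac{\pi_S(s)}{r(s)}+\lambda(s)\Big]-\sum_y\pi_Y(y)\ln\frac{\pi_Y(y)}{q(y)}\ \ge 0 \tag{3}$$

for every $\pi$. Moreover, if $\pi^U$ is the conditional pmf of $(S,X)$ given any auxiliary $U$, then

$$C-[I(U;Y)-I(U;S)]=\mathbb E\,\sigma(\pi^U)+D(P_Y\|q). \tag{4}$$

*Proof.* Let $q$ be the output pmf of an optimal auxiliary. Time-share this auxiliary with another one, used with probability $\epsilon$. Apart from $H(Y)$, the objective in (1) is affine in $\epsilon$. If $q$ had a zero, we could gain an amount of order $\epsilon\ln(1/\epsilon)$. So $q>0$.

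For every auxiliary,

$$I(U;Y)-I(U;S)=\mathbb E[D(\pi^U_Y\|q)-D(\pi^U_S\|r)]-D(P_Y\|q).$$

Under the time-sharing, the last term is $O(\epsilon^2)$. Hence the expectation is at most $C$ for every auxiliary, with equality for the optimal one. Thus the upper concave envelope of

$$p\mapsto\max_{\pi:\,\pi_S=p}[D(\pi_Y\|q)-D(p\|r)]$$

equals $C$ at the interior point $r$. A supporting hyperplane there gives $\lambda$. This proves (4), and (3) for pmfs. Finally, $\sigma$ is homogeneous of degree one. ∎

Write $\sigma(p,t)$ for the slack (3) of the measure with mass $p(s)$ at $(s,t(s))$. A *strategy sampled from* $\pi$ is a random strategy $T$ whose values $T(s)$ are independent with pmfs $\pi(\cdot|s)$. If $\pi_S(s)=0$, any fixed value is used.

**Lemma 2.** Let $\pi$ be a pmf.

(a) If $s$ reaches $y$, then $\pi_Y(y)\le c\,(\pi_S(s)+\sigma(\pi))$.

(b) Let $T$ be sampled from $\pi$, independently of $(S,X)\sim\pi$. Then

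$$\mathbb E\,\sigma(\pi_S,T)\le\sigma(\pi),\qquad \Pr\{X\ne T(S)\}\le c\,\sigma(\pi).$$

*Proof.* (a) Put $b=\pi_Y(y)$ and choose $x$ with $\omega=W(y|x,s)>0$. Let $\kappa\in(0,1)$ be a small constant. If $\pi_S(s)\ge\kappa b$, we are done. Otherwise, add the mass $\epsilon=\kappa b$ at $(s,x)$.

By convexity of $z\ln z$, the state term of (3) increases by at most $\epsilon\ln\epsilon+O(\epsilon)$, and the term of $y$ by at most $-\epsilon\omega\ln b+O(\epsilon)$. By superadditivity of $z\ln z$, the other output terms together increase by at most $-\epsilon(1-\omega)\ln\epsilon+O(\epsilon)$. The total change is at most $\epsilon(\omega\ln\kappa+O(1))$, which is at most $-\epsilon$ for small $\kappa$. The new slack is nonnegative, so $\sigma(\pi)\ge\kappa b$.

(b) Let $Y^*$ be the output when the input is $T(S)$. Its pmf is $\pi_Y$, and (3) gives

$$\sigma(\pi)=\mathbb E\,\sigma(\pi_S,T)+I(T;Y^*).$$

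This proves the first assertion. It also gives $I(T(s);Y^*)\le\sigma(\pi)$ for every $s$.

Fix $s$, and abbreviate $p=\pi_S(s)$ and $\sigma=\sigma(\pi)$. Let $P_x$ be the pmf of $Y^*$ given $T(s)=x$. For $x\ne x'$, the pmfs $P_x$ and $P_{x'}$ differ by at least $p/c$ at some output reached by $s$. By (a), both are at most $c(p+\sigma)$ there. Their squared Hellinger distance is therefore at least $p^2/(c(p+\sigma))$.

Average over independent $x,x'\sim\pi(\cdot|s)$. Relative entropy dominates squared Hellinger distance, so the triangle inequality bounds this average by $4I(T(s);Y^*)$. With $\eta_s=\Pr\{X\ne T(s)\mid S=s\}$, we get

$$\eta_s p^2\le c\,\sigma(p+\sigma).$$

Hence $p\eta_s\le c\sigma$ when $p\ge\sigma$, and this is trivial when $p<\sigma$. Sum over $s$. ∎

### B. Tight Components

The *graph* of a strategy $t$ joins $s$ to $y$ when $W(y|t(s),s)>0$. A *label* $u$ is a connected component of such a graph that contains a state, together with the restriction of $t$ to its state set $A_u$. Write $W_u(y|s)=W(y|t(s),s)$ for $s\in A_u$. There are finitely many labels.

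Distinct components share neither states nor outputs, so $\sigma(p,t)$ is the sum of the slacks of the components. Call $u$ *tight* if some pmf $p_u$ on $A_u$, used with the inputs of $u$, has zero slack. By compactness, a component that is not tight contributes at least $p(A_u)/c$ to $\sigma(p,t)$.

Let $u$ be tight. By Lemma 2(a) and connectedness, $p_u$ is positive on $A_u$. Let $q_u$ be its output pmf, let $g_u(s|y)$ be its posterior, and put $e_u(s)=\ln(p_u(s)/r(s))$. Since $p_u$ is an interior minimizer of the slack, differentiation gives

$$e_u(s)+\lambda(s)=\sum_yW_u(y|s)\ln\frac{q_u(y)}{q(y)},\qquad s\in A_u. \tag{5}$$

Substituting (5) into (3), every measure $\pi$ on $A_u$ that uses the inputs of $u$ satisfies

$$\sigma(\pi)=\sum_y\pi_Y(y)\,D\big(\pi(\cdot|y)\,\|\,g_u(\cdot|y)\big). \tag{6}$$

By connectedness, this vanishes only for multiples of $p_u$.

Let $\mathcal U$ consist of the tight labels and one extra symbol $*$. Put $q_*=q$ and $e_*=0$, and put $e_u(s)=0$ for $s\notin A_u$. Let $g_u(\cdot|y)$ be uniform if $u=*$ or if $y$ is not an output of $u$. Define the bounded functions

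$$\xi_u(s,y)=e_u(s)-\sum_{s'}g_u(s'|y)e_u(s'),\qquad v_u(y)=\sum_sg_u(s|y)\,\xi_u(s,y)^2.$$

For a pmf $P$ on $\mathcal U\times\mathcal S\times\mathcal Y$, let $\delta(P)$ be the sum of the following four quantities:

1. the probability that $u=*$ or that $(s,y)$ is not an edge of $u$;
2. $\sum_{u\ne*,\,s\in A_u,\,y}|P(u,s,y)-P(u,s)W_u(y|s)|$;
3. $\sum_{u,s,y}|P(u,s,y)-P(u,y)g_u(s|y)|$;
4. $\|P_S-r\|_1+\|P_Y-q\|_1$.

**Lemma 3.** If the channel is not flat, there is $\gamma>0$ such that $\delta(P)+\mathbb E_P\,v_U(Y)\ge2\gamma$ for every $P$.

*Proof.* Otherwise, by compactness, both terms vanish for some $P$. Then $P$ defines an auxiliary $U$, with the inputs prescribed by its labels. By (6), the pmf of $S$ given $U=u$ has zero slack and equals $p_u$. Since $P_Y=q$, (4) shows that $U$ is optimal.

Every label in use has $v_u=0$ on all its outputs. By connectedness, $e_u$ is constant on $A_u$. So $U$ is flat, a contradiction. ∎

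## VI. Channels That Are Not Flat

**Theorem 4.** If the channel is not flat, then $\ell(n)\ge\frac12\ln n-O(\ln\ln n)$.

*Proof.* Let $F$ attain $\ell(n)$, and put $L=\ln n$. We may assume that $n$ is large and that $\ell(n)\le L$.

For $B\subseteq\{1,\ldots,n\}$ and $j\in B$, define

$$V_B=(F,S_{B^c},Y_B),\qquad \Omega_{j,B}=(F,S_{B^c},Y_{B\setminus j}),$$

$$f(B)=|B|\,C-\mathbb E\ln\frac{P(Y_B|F,S_{B^c})}{\prod_{j\in B}q(Y_j)}.$$

Let $\pi_{j,B}$ be the conditional pmf of $(S_j,X_j)$ given $\Omega_{j,B}$. Writing $\pi=\pi_{j,B}$, Bayes' rule gives

$$\frac{P(Y_B|F,S_{B^c})}{P(Y_{B\setminus j}|F,S_{B^c},S_j)}=\frac{\pi_Y(Y_j)\,r(S_j)}{\pi_S(S_j)}.$$

Hence $f(B)-f(B\setminus j)=\mathbb E\,\sigma(\pi_{j,B})\ge0$. Let $\sigma_m$ be the average of this increment over all $B$ of size $m$ and all $j\in B$. Then

$$\ell(n)=\sum_{m=1}^n\sigma_m+D(P_{Y^n}\|q^n),\qquad 0\le f(B)\le L. \tag{7}$$

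It suffices to prove

$$m\sigma_m\ge\tfrac12-O(1/L)\qquad\text{for }L^{20}\le m\le n/L^{20}, \tag{8}$$

because summing over this range gives the theorem.

Fix such an $m$. We may assume $m\sigma_m\le1$. By (7), there is also $n'\in(n/2,n]$ with $\sigma_{n'}\le2L/n$. Choose a uniform set $B'$ of size $n'$ and a uniform subset $B\subset B'$ of size $m$, independently of everything else. Expectations include these choices, and all conditioning includes them.

For each pair $(j,B)$, sample a strategy $T_{j,B}$ from $\pi_{j,B}$ with fresh randomness. Let $u_{j,B}$ be the component of $Y_j$ in the graph of $T_{j,B}$ if that component is tight, and $*$ otherwise. Call $j$ *good* for $B$ if $X_j=T_{j,B}(S_j)$ and the component of $S_j$ is tight. In that case, this component is $u_{j,B}$. Lemma 2(b) and Section V-B give

$$\Pr\{j\text{ is not good for }B\}\le c\,\mathbb E\,\sigma(\pi_{j,B}). \tag{9}$$

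We drop the subscript $B$, and use primes for the objects attached to $B'$. Let $\mathbf V=(V_B,(T_j)_{j\in B})$. Given $V_B$, the sampled strategies are independent of the states.

*Step 1: The posterior is close to a product, but one sum is nearly determined.* Let $\mu$ be the conditional pmf of $S_B$ given $\mathbf V$. Put

$$\tilde g_j=\Big(1-\frac1n\Big)g_{u_j}(\cdot|Y_j)+\frac1{n|\mathcal S|},\qquad \Lambda=\ln\frac{\mu(S_B)}{\prod_{j\in B}\tilde g_j(S_j)}.$$

The inputs are determined by $F$ and the states, so

$$\mu(S_B)=\frac{\prod_{j\in B}r(S_j)W(Y_j|X_j,S_j)}{P(Y_B|F,S_{B^c})}.$$

For a good $j$, the factor in the numerator equals $g_{u_j}(S_j|Y_j)\,q_{u_j}(Y_j)\exp(-e_{u_j}(S_j))$. For any other $j$, all the logarithms involved are $O(L)$. If $b$ indices are not good, then

$$\Lambda=\sum_{j\in B}\Big[\ln\frac{q_{u_j}(Y_j)}{q(Y_j)}-e_{u_j}(S_j)\Big]-\ln\frac{P(Y_B|F,S_{B^c})}{\prod_{j\in B}q(Y_j)}+O(1+Lb). \tag{10}$$

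Whether $j$ is good is determined by $(T_j,S_j,X_j)$. Given these variables, the bracket of a good $j$ has mean $\lambda(S_j)$, by (5). Since $\mathbb E\lambda(S_j)=C$, it follows that

$$\mathbb E\Lambda=\mathbb Ef(B)+O(1+L\,\mathbb Eb)=O(L^2),$$

where we used (7) and (9). Also $\mathbb Ee^{-\Lambda}\le1$, so $\mathbb E|\Lambda|=O(L^2)$. The same argument gives $\mathbb E\Lambda'=O(L^2)$.

Define

$$\Xi=\sum_{j\in B}\xi_{u_j}(S_j,Y_j),\qquad \mathsf v=\sum_{j\in B}v_{u_j}(Y_j).$$

On the right of (10), only the terms $e_{u_j}(S_j)$ and the error term are not functions of $\mathbf V$. Hence there is a function $\hat\Xi$ of $\mathbf V$ with

$$\mathbb E|\Xi-\hat\Xi|=O(L^2). \tag{11}$$

*Step 2: The labels agree at the two scales.* We claim that, for a uniform $j\in B$,

$$\Pr\{u_j\ne u_j'\}=O(L^2/m). \tag{12}$$

Put $K=B'\setminus B$ and $\mathcal G=(\Omega'_j,S_K)$, which also contains $\Omega_j$. Let $\pi''$ be the conditional pmf of $(S_j,X_j)$ given $\mathcal G$. For fixed $B,B',j$, (3) gives

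$$\mathbb E\sigma(\pi'')-\mathbb E\sigma(\pi'_j)=I(S_j;S_K|\Omega'_j)-I(Y_j;S_K|\Omega'_j)\le I(S_j;S_K|V_{B'}).$$

Moreover,

$$\sum_{j\in B}I(S_j;S_K|V_{B'})\le\sum_{i\in B'}H(S_i|V_{B'})-H(S_{B'}|V_{B'})\le\mathbb E\Lambda'.$$

Averaging over the sets and over $j$ yields $\mathbb E\sigma(\pi'')=O(L^2/m)$.

Now condition on $(\mathcal G,T_j,T'_j)$, under which $(S_j,X_j)$ still has pmf $\pi''$. Let $\eta$ be the conditional probability that $X_j$ differs from $T_j(S_j)$ or from $T'_j(S_j)$. By Lemma 2(b), $\mathbb E\eta=O(L/m)$.

Call $s$ *disputed* if $T_j(s)\ne T'_j(s)$. A disputed state has $\pi''_S(s)\le\eta$. If $s$ and $y$ are adjacent in the graph of $T'_j$, then $\pi''_S(s)\le c\,\pi''_Y(y)+\eta$.

Consider a component of $T'_j$ with an output that is reached by a disputed state. Applying Lemma 2(a) and the last inequality alternately along paths shows that its states have total mass at most $c(\eta+\sigma(\pi''))$. Every other component of $T'_j$ contains no disputed state, and no disputed state reaches its outputs. It is therefore also a component of $T_j$, with the same inputs. So the labels differ with conditional probability at most $c(\eta+\sigma(\pi''))$, which proves (12).

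Let $\Xi'$ and $\mathsf v'$ be the sums $\Xi$ and $\mathsf v$, still taken over $j\in B$, with $u'_j$ in place of $u_j$. Then (12) gives

$$\mathbb E|\Xi-\Xi'|+\mathbb E|\mathsf v-\mathsf v'|=O(L^2). \tag{13}$$

*Step 3: Given $\mathbf V'$, the states in $B$ are nearly independent.* We use Han's inequality [16] in the following form. If $G$ is a product pmf on $N$ coordinates, then the average of $D(P_B\|G_B)$ over subsets $B$ of size $m$ is at most $(m/N)D(P\|G)$.

Apply this to $\mu'$ and $\prod_j\tilde g'_j$, whose expected divergence is $\mathbb E\Lambda'=O(L^2)$. Removing the smoothing on $B$ costs at most $m/n$ in total variation. Pinsker's inequality then gives

$$\mathbb E\Big\|P_{S_B|\mathbf V'}-\prod_{j\in B}g_{u'_j}(\cdot|Y_j)\Big\|_1=O(L^{-9}). \tag{14}$$

*Step 4: The variance $\mathsf v'$ is of order $m$.* Let $\hat P$ be the empirical pmf of $(u'_j,S_j,Y_j)$ over $j\in B$. We show that each of the four terms of $\delta(\hat P)$ has expectation $O(L^{-9})$. Throughout, an average of $m$ independent, bounded, centered variables has expected absolute value $O(m^{-1/2})=O(L^{-10})$.

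The first term is controlled by (9), and the third by (14). For the fourth, $S_B$ is i.i.d. Also, (7) and the inequalities of Han and Pinsker put the pmf of $Y_B$ within expected distance $O(L^{-9})$ of $q^m$.

For the second term, choose a uniform subset $B_1\subset B'\setminus B$ of size $m-1$. For a uniform $j\in B$, the triple $(j,B_1\cup\{j\},B')$ has the same distribution as $(j,B,B')$. By (9) and (12), except with probability $O(L^2/m)$, the index $j$ is good for $B_1\cup\{j\}$ and its label for that set equals $u'_j$.

The strategies $T_{j,B_1\cup\{j\}}$, $j\in B$, are sampled from $(F,S^n,Y_{B_1})$. Given these data and these strategies, the good indices and their labels are fixed. The outputs $Y_j$, $j\in B$, are conditionally independent, and a good index with label $u$ has output pmf $W_u(\cdot|S_j)$. This bounds the second term.

Lemma 3 and Markov's inequality now give

$$\Pr\{\mathsf v'<\gamma m\}=O(L^{-9}). \tag{15}$$

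*Step 5: The fluctuation of $\Xi$ must be paid for in slack.* Put $\tau=L/\sqrt m$ and

$$\Phi(z,v)=\max_{|\theta|\le\tau}\big(\theta z-\theta^2v/2\big).$$

Let $\theta$ be a maximizer at $(\hat\Xi,\mathsf v)$. It is a function of $\mathbf V$. We claim that, for fixed $B$ and $j\in B$,

$$\mathbb E\big[\theta\,\xi_{u_j}(S_j,Y_j)-\theta^2v_{u_j}(Y_j)/2\big]\le(1+c\tau)\,\mathbb E\sigma(\pi_j)+c\tau^3. \tag{16}$$

Replacing $\theta$ by $\theta_j=\mathbb E[\theta|V_B,T_j]$ can only increase the left side, by conditional independence and Jensen's inequality. Condition on $(\Omega_j,T_j)$. Then $\theta_j$ is a function of $Y_j$, which we set to zero at outputs of probability zero.

Change the input from $X_j$ to $T_j(S_j)$, keeping this function fixed. By Lemma 2(b), this changes the overall expectation by at most $c\tau\,\mathbb E\sigma(\pi_j)$. Let $\pi^*$ be the resulting conditional distribution. Outputs with label $*$ contribute zero. For an output $y$ in a tight component $u$, the variational formula gives

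$$\theta_j\,\mathbb E_{\pi^*}[\xi_u|y]\le D(\pi^*(\cdot|y)\|g_u(\cdot|y))+\ln\sum_sg_u(s|y)e^{\theta_j\xi_u(s,y)}.$$

The last term is at most $\theta_j^2v_u(y)/2+c\tau^3$. Averaging over $y$ and using (6) bounds the conditional expectation by $\sigma((\pi_j)_S,T_j)+c\tau^3$. Lemma 2(b) then proves (16).

Sum (16) over $j\in B$ and average over $B$. The function $\Phi$ is $\tau$-Lipschitz in each argument, so (11) and (13) give

$$(1+c\tau)\,m\sigma_m+cm\tau^3\ \ge\ \mathbb E[\theta\Xi-\theta^2\mathsf v/2]\ \ge\ \mathbb E\Phi(\Xi',\mathsf v')-O(\tau L^2).$$

The quantities $\tau$, $m\tau^3$ and $\tau L^2$ are all $O(L^{-7})$. Also,

$$\Phi(\Xi',\mathsf v')\ge\frac{\Xi'^2}{2\mathsf v'}\,\mathbf 1\{\mathsf v'\ge\gamma m,\ |\Xi'|\le\tau\mathsf v'\}.$$

The right side is $O(L^2)$. By (14), we may compute its mean under the product pmf, with error $O(L^{-7})$. Under that pmf, given $\mathbf V'$, the sum $\Xi'$ has independent, bounded, centered terms. Its variance is $\mathsf v'$ and its fourth moment is $O(m^2)$. When $\mathsf v'\ge\gamma m$, the conditional mean of the right side is therefore at least

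$$\frac12-\frac{O(m^2)}{\tau^2\mathsf v'^3}=\frac12-O(L^{-2}).$$

Together with (15), this proves (8). ∎

*Proof of Theorem 1.* Case (i) follows from $C_0\le C_k\le C$.

For a flat channel, Theorem 3 gives $\beta:=\sup_m\ell(m)\le1$. By (2),

$$\liminf_k k(C-C_k)\ge\ell(m)\ \text{ for every }m,\qquad \limsup_k k(C-C_k)\le\beta.$$

So the limit is $\beta\ge\ell(1)=C-C_0$. The bounds for finite $k$ follow from (2) with $m=1$.

For a channel that is not flat, use Theorem 3 on the right of (2), and Theorem 4 with $m=\lceil k/\ln k\rceil$ on the left. ∎

## VII. The Noise-Free Channel

Suppose that $Y$ is a function of $(X,S)$, and let $d(s)$ be the number of outputs reached by $s$.

**Corollary 1.** Such a channel is flat if and only if $d(s)=d(s')$ whenever $s$ and $s'$ reach a common output. In particular, for $Y=X+S$ with any $M$-point real constellation and any i.i.d. interference on a finite set,

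$$\frac{\ln M-C_0}{k+1}\le\ln M-C_k\le\frac1{k+1}.$$

*Proof.* We have

$$I(U;Y)-I(U;S)=H(Y|S)-H(Y|U,S)-I(U;S|Y)\le\mathbb E\ln d(S).$$

Equality holds for $U=Y$, with $Y$ uniform on the reachable outputs at each state. This auxiliary is flat under the stated condition.

Conversely, for any optimal $U$, the output is uniform given $S$, it is a function of $(U,S)$, and $I(U;S|Y)=0$. Thus $P(s|u,y)=P(s|y)$, which is proportional to $r(s)/d(s)$ on all the states that reach $y$. If $U$ is flat, $P(s|u,y)$ is also proportional to $r(s)$ on its support. So $d$ is constant on these states.

For $Y=X+S$, we have $d\equiv M$. ∎

The equality conditions also show the following: if $C_0=C$, then a strategy of an optimal causal scheme that produces $y$ at one state must produce $y$ at every state that reaches it.

Take the example $\mathcal X=\{0,1,2,4\}$, $\mathcal S=\{0,1,3\}$ of [5]. A strategy that produces the output $4$ must do so at both $s=0$ and $s=3$. But each output reached by $s=1$ is also reached by one of these two states, so no such strategy exists. The example is therefore in case (ii). No finite look-ahead achieves two bits, and the shortfall is asymptotic to $\beta/k$ with $\beta>0$.

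### A. The Range of the Constant

**Theorem 5.** Over the deterministic channels in case (ii), the supremum of $\beta$ is $1$ and the infimum is $0$.

*Proof.* Let the state be a uniform $M$-subset of $\{1,\ldots,N\}$, and let the input select one of its elements as the output. This channel is flat, with $C=\ln M$.

Under any strategy, the total probability of $j$ outputs is at most the probability that the state meets a fixed $j$-set. Selecting the least element attains these bounds for all $j$ at once. Its output pmf majorizes all others and so has the least entropy. As $N\to\infty$, this entropy is $\ln(N/M)+1-1/M+o(1)$. Since $H(Y)\le\ln N$, we get $\beta\ge C-C_0\ge1-1/M-o(1)$.

For the infimum, let $p$ be prime and let the state be a uniform affine line in $\mathbb F_p^2$. The input selects a point on the line. This channel is flat, with $C=\ln p$. Every strategy produces two distinct points, and the line through them violates the condition stated after Corollary 1. So $C_0<C$.

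For block length $n$, draw an infinite sequence of independent uniform affine equations on $\mathbb F_p^{2n}$. Let $J(y)$ be the number of initial equations that $y$ satisfies. The state sequence defines an affine subspace of dimension $n$, and the precoder selects a point $Y$ in it that maximizes $J$.

For fixed $y$, $\Pr\{J(y)=j\}=p^{-j}(1-1/p)$. Data processing for relative entropy gives

$$I(F;Y)\ge(\ln p)\,\mathbb EJ(Y)-H(J(Y)).$$

For $i\ge1$, a union bound over points gives $\Pr\{J(Y)\ge n+i\}\le p^{-i}$. A union bound over linear dependencies among the first $n-i+1$ equations, restricted to the subspace, gives $\Pr\{J(Y)\le n-i\}\le2p^{-i}$. Hence $\ell(n)$ is at most an absolute constant times $(\ln p)/p$, for every $n$. The same bound holds for $\beta$. ∎

### B. The Effect of Noise

**Corollary 2.** Suppose that, for all $x,s,s'$, the state $s'$ reaches some output $y$ with $W(y|x,s)>0$. Then the channel is in case (i) or case (iii).

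*Proof.* For an optimal $U$, (4) gives $\sigma(\pi^u)=0$ for every $u$. By Lemma 2(a), each $\pi^u_S$ has full support. If $U$ is also flat, it is independent of $S$, and $C_0=C$. ∎

This covers the AWGN channel of [5] followed by any finite quantizer whose cells have positive length. Both $C_0$ and $C$ are continuous in $W$. Adding sufficiently weak Gaussian noise to the four-point example, and rounding to the nearest noise-free output, therefore moves it from case (ii) to case (iii). A sufficiently small positive erasure probability has the same effect.

The corollary also covers the binary channel of [7], whose output is the input or the uniform binary state according to a fair coin. There $C_1=C_0\approx0.19$ bit [7]. Taking $U=X$ to differ from $S$ with probability $0.3$ gives $C>0.27$ bit. So this channel is in case (iii), although its first step of look-ahead gains nothing.

## VIII. Conclusion

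For every finite-alphabet SD-DMC with i.i.d. states, no feedback and no input cost, we showed that the loss from limiting the look-ahead to $k$ symbols is zero, asymptotic to $\beta/k$, or asymptotic to $(\ln k)/(2k)$. The logarithm is absent exactly when some optimal Gel'fand–Pinsker auxiliary reveals nothing about the state beyond membership in a set. In all three cases, block precoding is optimal to the leading order of the loss.

Noise-free precoding against discrete interference never pays the logarithm, and it loses at most $1/(k+1)$ nat with any constellation. We have not determined $\beta$ for individual channels, nor the next term in case (iii). Continuous alphabets and feedback are not covered by these results.
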